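\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tad}{T_{\mathrm{ad}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spec}{sp}

\title{The average Kalman rank condition for linear fractional systems with random order and unbounded coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

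\begin{abstract}
We study finite-dimensional linear Caputo systems whose order $\alpha\in[\alpha_0,1]$, $\alpha_0>0$, and whose matrices $A,B$ are random and possibly dependent. The matrices are only assumed to have finite moments of all orders, and the time horizon lies below the threshold at which the mean state ceases to exist. We introduce a rank condition that reduces to the known average Kalman condition when the order is constant. It is always sufficient for average controllability. It is also necessary if $\|A\|^{1/\alpha}$ satisfies Carleman's condition, and a weaker moment condition is enough if the spectrum of $A$ avoids a large sector. In general there is a minimal control time, which we compute from the mean resolvent. Under a tail condition of Beurling type, controllability does not depend on the horizon. For each constant order, these conditions are optimal among bounds on the moments and on the tail, respectively. In particular, there are planar systems whose average Kalman matrix is zero and which become controllable in average exactly after a prescribed time.
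\end{abstract}

\section{Introduction}

When a model with memory is fitted to data, both its coefficients and the order of its derivative carry errors, and the laws most often used for the coefficients have unbounded support. This leads to the control system
\begin{equation}\label{sys}
\begin{cases}
\partial_t^{\alpha(\sigma)}x_\sigma(t)=A(\sigma)x_\sigma(t)+B(\sigma)u(t),&t>0,\\
x_\sigma(0)=x_{0,\sigma}.
\end{cases}
\end{equation}
Here $\sigma$ ranges over a probability space $(\mathfrak S,\mathcal F,\mu)$, the maps $\alpha$, $A$, $B$ are measurable with values in $(0,1]$, $\R^{n\times n}$, $\R^{n\times m}$, and $\partial_t^\alpha$ is the Caputo derivative (the usual derivative if $\alpha=1$). One bounded control $u$ acts on all realizations, and the aim is to prescribe $\E(x_\sigma(T))$. We usually omit $\sigma$.

For a constant order and \emph{bounded} $A,B$, Boutaayamou, Et-tahri and Maniar \cite{BEM} proved that this is possible if and only if
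\begin{equation}\label{oldK}
\rank\big[\E(A^kB):k\ge0\big]=n.
\end{equation}
The case $\alpha=1$ is due to Zuazua \cite{Z}. We extend this theorem to random orders and determine how far boundedness can be relaxed. \emph{Throughout the paper} we assume that, for some $\alpha_0>0$,
\begin{equation}\label{H}
\alpha_0\le\alpha\le1\ \text{ a.s.},\qquad \E\big(\|A\|^k+\|B\|^k\big)<\infty\quad\text{for all }k\ge1.\tag{H}
\end{equation}
No independence is assumed. Two random variables govern the problem:
\[
\Lambda:=\|A\|^{1/\alpha},\qquad
\kappa:=\max\big(\{0\}\cup\{\re\zeta:\ \re\zeta>0,\ \zeta^\alpha\in\spec(A)\}\big).
\]
The first bounds the frequencies of a realization, and the second is its growth rate. By Proposition~\ref{wp}, the mean state exists for all bounded data if
\[
0<T<\Tad:=\sup\{t\ge0:\E(e^{t\kappa})<\infty\},
\]
and this fails if $T>\Tad$. All our results concern horizons $T\in(0,\Tad)$.

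For a random order, \eqref{oldK} is neither necessary nor sufficient (Example~\ref{res}). We replace it by
\begin{equation}\label{K}
\rank\big[\cC(\gamma):\gamma>0\big]=n,\qquad
\cC(\gamma):=\sum_{k\ge0}\E\big(\one_{\{(k+1)\alpha\le\gamma\}}A^kB\big).\tag{K}
\end{equation}
Each sum is finite. For a constant order, the $\cC(\gamma)$ are the partial sums of the sequence $\E(A^kB)$, so \eqref{K} is \eqref{oldK}. For $\beta\ge1$ we also consider a Carleman condition and a sector condition:
\begin{gather}
\sum_{k\ge1}\big(\E\,\Lambda^{k/\beta}\big)^{-1/k}=\infty,\tag{C$_\beta$}\label{C}\\
\text{a.s., $\alpha\beta\le2$ and $|\arg\lambda|\ge\alpha\beta\pi/2$ for all $\lambda\in\spec(A)\setminus\{0\}$.}\tag{S$_\beta$}\label{S}
\end{gather}

Our main result is Theorem~\ref{main}. Condition \eqref{K} always implies average controllability. It is equivalent to it under (C$_1$), and also under \eqref{S} and \eqref{C} for some $\beta>1$. Bounded matrices satisfy (C$_1$) and have $\Tad=\infty$, so the rank theorems of \cite{BEM,Z} are special cases.

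Under \eqref{H} alone, Theorem~\ref{mintime} shows that average controllability holds exactly for $T>T_*$, and gives a formula for $T_*\in[0,\infty]$. By Theorem~\ref{indep}, the horizon plays no role if \eqref{S} holds with $\beta>1$, or if
\begin{equation}\label{B}
\int_1^\infty\frac{\log\mu(\Lambda>r)}{r^2}\,dr=-\infty.\tag{B}
\end{equation}

For every constant order, Theorem~\ref{counter} and Corollary~\ref{sharp} show that \eqref{C} is optimal among log-convex bounds on the moments, and that \eqref{B} is optimal among bounds on the tail. A remark in \cite[Section 3]{BEM} asserts that the analysis there extends to all pairs $(A,B)$ with an integrable final state. Under \eqref{H} and for $T<\Tad$, we confirm this for the Gramian criterion. For the necessity of the rank condition it is false.

\subsection{Related literature}
Averaged control was introduced in \cite{Z} and linked to simultaneous control in \cite{LZ}; see also the survey \cite{LL}. The sparsity patterns compatible with \eqref{oldK} were studied in \cite{GC} and recently characterized in \cite{NCG}, again for bounded matrices. Unbounded laws have been treated for heat and Schr\"odinger equations with a scalar random diffusivity \cite{LuZ,BE}. For deterministic fractional systems, Gramian and rank criteria can be found in \cite{MA,JK}. We are not aware of an earlier rank criterion for a random order, or of earlier sharp thresholds for the validity of \eqref{oldK}.

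Our analytic tools are classical. Quasi-analyticity enters as in Carleman's work on the moment problem and on Watson's uniqueness problem, and \eqref{B} is the condition in Beurling's gap theorem. The counterexamples adapt two known ways of producing measures with vanishing moments: outer functions, as in Krein's indeterminacy criterion, and residues of the reciprocal of a canonical product. For all of these see \cite{Ak,Ko}. The Gramian argument is that of \cite{BEM}.

\subsection{Contents}
Section~\ref{S2} collects the tools. Section~\ref{S3} determines when the mean state exists. Section~\ref{S4} contains the controllability criteria and the proof of their optimality. Section~\ref{S5} treats examples, among them the R\"ossler system with untruncated Gaussian damping, and Section~\ref{S6} lists what is left open.

\section{Preliminaries}\label{S2}
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the operator norm, and $\|Z\|_q=(\E|Z|^q)^{1/q}$ for a scalar random variable $Z$. Complex powers are principal, $1/0=\infty$ and $\log0=-\infty$. Scalar results are applied to vector functions componentwise.

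\subsection{Overview of fractional calculus}
For $\gamma,t>0$ let $\omega_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)$. Its Laplace transform is $s^{-\gamma}$, and $\omega_\gamma*\omega_\delta=\omega_{\gamma+\delta}$ for the convolution on $(0,\infty)$. With $E_{\alpha,\delta}(z)=\sum_{k\ge0}z^k/\Gamma(\alpha k+\delta)$ and $E_\alpha=E_{\alpha,1}$, put
\[
S(t):=t^{\alpha-1}E_{\alpha,\alpha}(t^\alpha A)=\sum_{k\ge0}\omega_{(k+1)\alpha}(t)A^k.
\]
For each $\sigma$ and $u\in L^\infty(0,T;\R^m)$, the solution of \eqref{sys} satisfies (see \cite{Bo})
\begin{equation}\label{duh}
x(T)=E_\alpha(T^\alpha A)x_0+\int_0^TS(T-t)Bu(t)\,dt.
\end{equation}
Termwise integration shows that $E_\alpha(t^\alpha A)=I+A\int_0^tS$, that $S$ has Laplace transform $(s^\alpha-A)^{-1}$ for $\re s>\Lambda$, and that
\begin{equation}\label{taylor}
S=\sum_{k<j}\omega_{(k+1)\alpha}A^k+\omega_{j\alpha}*(A^jS),\qquad j\ge1.
\end{equation}

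\subsection{Overview of quasi-analyticity}
A \emph{weight sequence} is a positive sequence $(M_k)_{k\ge0}$ with $M_0=1$ and $M_k^2\le M_{k-1}M_{k+1}$. We associate with it the function $Q(r)=\sup_{k\ge0}r^k/M_k\in[1,\infty]$.

\begin{theorem}[Denjoy--Carleman; {\cite[Theorem 19.11]{Ru}, \cite[Chapter IV]{Ko}}]\label{DC}
For a weight sequence, $\sum_{k\ge1}M_k^{-1/k}=\infty$ if and only if $\int_1^\infty r^{-2}\log Q(r)\,dr=\infty$. In that case, let $f$ be smooth on an interval, with $|f^{(k)}|\le CM_k$ for all $k\ge0$. If $f$ vanishes to infinite order at a point, then $f\equiv0$.
\end{theorem}

\begin{remark}\label{wt}
Let $Z\ge0$ have finite moments and let $q\ge1$ be an integer. By the Cauchy--Schwarz inequality, $M_k=\|(1+Z)^k\|_q$ is a weight sequence. Moreover $M_k^{1/k}\le1+\|Z\|_{qk}$, and $\|Z\|_k$ is nondecreasing in $k$. Hence $\sum_k\|Z\|_k^{-1}=\infty$ implies $\sum_kM_k^{-1/k}=\infty$.
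\end{remark}

Let $\mathcal E_N(f)$ be the uniform distance, on a compact interval $J$, from $f\in C(J)$ to the polynomials of degree at most $N$.

\begin{theorem}[Beurling \cite{Be}; see {\cite[Section 6.1]{BNS}}]\label{Beu}
Suppose that $\mathcal E_N(f)\le e_N$, where $1\ge e_N\downarrow0$ and $\sum_NN^{-2}\log(1/e_N)=\infty$. If $f$ vanishes on a set of positive measure, then $f\equiv0$ on $J$.
\end{theorem}

We also use Bernstein's classical estimate. If $f$ is holomorphic near a closed filled ellipse $D$ whose foci are the endpoints of $J$, then
\begin{equation}\label{bern}
\mathcal E_N(f)\le Ce^{-2cN}\sup_D|f|,
\end{equation}
where $C,c>0$ depend only on $D$.

\subsection{Overview of uniqueness results in a half-plane}
\begin{theorem}[{see \cite[Chapter III]{Ko}}]\label{half}
Let $F\not\equiv0$ be bounded and continuous for $\re z\ge1$ and holomorphic for $\re z>1$. Then
\[
\int_\R\frac{\log|F(1+i\xi)|}{1+\xi^2}\,d\xi>-\infty
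\qquad\text{and}\qquad
\limsup_{x\to+\infty}\frac{\log|F(x)|}{x}>-\infty.
\]
\end{theorem}

The next lemma is also classical.

\begin{lemma}\label{supp}
Let $\eta$ be a finite signed measure on $[0,b]$ and let $0<t_0\le b$. If $\int e^{-xt}d\eta(t)=O(e^{-t_0x})$ as $x\to+\infty$, then the restriction of $\eta$ to $[0,t_0)$ is zero.
\end{lemma}
\begin{proof}
The function $F(z)=\int_{[0,t_0)}e^{(t_0-t)z}d\eta(t)$ is entire of exponential type. It is bounded for $\re z\le0$ and, by hypothesis, on the positive axis. The Phragm\'en--Lindel\"of principle in the two remaining quadrants shows that $F$ is bounded, hence constant. Since $F(x)\to0$ as $x\to-\infty$, we get $F\equiv0$. The claim follows from the injectivity of the Fourier transform.
\end{proof}

\section{Well-posedness in average}\label{S3}
The first two lemmas are deterministic, and their constants depend only on $n$ and $\alpha_0$.

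\begin{lemma}\label{resolv}
Let $a\in[\alpha_0,2]$ and $\rho\ge0$. Suppose that $A$ has no eigenvalue of the form $\zeta^a$ with $\re\zeta>\rho$, and put $\ell=1+\|A\|^{1/a}$. Then
\[
\|(z^a-A)^{-1}\|\le C\ell^{3n}|z|^{-a},\qquad\re z\ge\rho+1.
\]
\end{lemma}
\begin{proof}
If $|z|^a\ge2\|A\|$, the Neumann series gives the bound $2|z|^{-a}$. Otherwise
\[
1\le|z|\le2^{1/\alpha_0}\ell,\qquad|z|^a\le2\ell^2,\qquad\|z^a-A\|\le3\ell^2.
\]
On the disc $|\zeta-z|<1$, the map $\zeta\mapsto\zeta^a$ is univalent and omits $\spec(A)$. By Koebe's one-quarter theorem, every eigenvalue lies at distance at least $\frac a4|z|^{a-1}\ge(C\ell)^{-1}$ from $z^a$. The inequality $\|X^{-1}\|\le\|X\|^{n-1}/|\det X|$ now gives $\|(z^a-A)^{-1}\|\le C\ell^{3n-2}\le2C\ell^{3n}|z|^{-a}$.
\end{proof}

From now on, $L:=1+\Lambda$ and $d:=3n+3$. Note that $\|A\|^k\le L^{k\alpha}$.

\begin{lemma}\label{growth}
For all $t>0$,
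\begin{align}
\|S(t)\|&\le CL^d\,t^{\alpha_0-1}e^{(\kappa+2)t},\label{up}\\
e^{\kappa t}&\le C\big(1+\|E_\alpha(t^\alpha A)\|\big).\label{low}
\end{align}
Moreover, $\int_0^\infty e^{-st}S(t)\,dt=(s^\alpha-A)^{-1}$ for $\re s>\kappa+2$.
\end{lemma}
\begin{proof}
Use \eqref{taylor} with $j=\lceil2/\alpha\rceil$, so that $2\le j\alpha<3$. The sum has at most $3/\alpha_0$ terms, each bounded by $CL^3(t^{\alpha_0-1}+t^2)$. The remainder is continuous and has Laplace transform $s^{-j\alpha}A^j(s^\alpha-A)^{-1}$ for $\re s>\Lambda$. This function is holomorphic for $\re s>\kappa$, and Lemma~\ref{resolv} bounds it by $CL^d|s|^{-2}$ for $\re s\ge\kappa+1$. Moving the line of the inversion integral to $\re s=\kappa+1$, we bound the remainder by $CL^de^{(\kappa+1)t}$. This proves \eqref{up}. The last assertion follows by analytic continuation.

For \eqref{low} we may assume $\kappa t\ge2$. Choose $\zeta$ with $\re\zeta=\kappa$ and $\zeta^\alpha\in\spec(A)$, and put $z=t\zeta$. Then $E_\alpha(z^\alpha)$ is an eigenvalue of $E_\alpha(t^\alpha A)$. Let $\mathcal H$ consist of the arc $|s|=1$, $|\arg s|\le3\pi/4$, and the rays $\arg s=\pm3\pi/4$, $|s|\ge1$. Hankel's representation \cite{GKMR}, with the residue at $s=z$ taken out, reads
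\[
E_\alpha(z^\alpha)=\frac{e^z}{\alpha}+\frac1{2\pi i}\int_{\mathcal H}\frac{e^ss^{\alpha-1}}{s^\alpha-z^\alpha}\,ds.
\]
Since $|z|\ge2$ and $|\arg z|<\pi/2$, the denominator has modulus at least $2^{\alpha_0}-1$ on the arc and at least $\sin(\alpha_0\pi/4)$ on the rays. The integral is therefore bounded by $C$, and \eqref{low} follows.
\end{proof}

The growth rate $\kappa$ is a continuous function of $(\alpha,A)$, hence measurable. For $0<T<\Tad$ set
\[
W:=(1+\|B\|)L^{d+2}e^{T\kappa}.
\]
By \eqref{H}, $L$ and $\|B\|$ have finite moments of all orders. By H\"older's inequality, $W\in L^p(\mu)$ for some $p>1$. So there is an integer $q\ge2$ such that
\begin{equation}\label{holder}
\E(ZW)\le C\|Z\|_q\quad\text{for every random variable }Z\ge0.
\end{equation}
By \eqref{up}, we also have
\begin{equation}\label{SB}
\|S(t)B\|\le CL^{-2}W\,t^{\alpha_0-1},\qquad0<t\le T.
\end{equation}
From here on, constants may depend on the system and on $T$, but never on $\sigma$.

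\begin{proposition}\label{wp}
The mean kernel $K(t):=\E(S(t)B)$ is well defined and continuous on $(0,\Tad)$. If $0<T<\Tad$, then $\|K(t)\|\le Ct^{\alpha_0-1}$ on $(0,T]$ and $E_\alpha(T^\alpha A)$ is integrable. If moreover $u$ is bounded and $E_\alpha(T^\alpha A)x_0$ is integrable, then so is $x(T)$, and
\begin{equation}\label{mean}
\E(x(T))=\E\big(E_\alpha(T^\alpha A)x_0\big)+\int_0^TK(T-t)u(t)\,dt.
\end{equation}
If $T>\Tad$, then $x(T)$ is not integrable for $u=0$ and some deterministic $x_0$.
\end{proposition}
\begin{proof}
The properties of $K$ follow from \eqref{SB} and dominated convergence. By \eqref{up}, $\|E_\alpha(T^\alpha A)\|\le1+L\int_0^T\|S\|\le CW$. Formula \eqref{mean} follows from \eqref{duh} and Fubini's theorem. If $T>\Tad$, then \eqref{low} shows that some column of $E_\alpha(T^\alpha A)$ is not integrable.
\end{proof}

\section{Controllability Analysis}\label{S4}
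\begin{definition}
Let $0<T<\Tad$. System \eqref{sys} is \emph{controllable in average in time $T$} if, for every $x_1\in\R^n$ and every random $x_0$ such that $E_\alpha(T^\alpha A)x_0$ is integrable, some $u\in L^\infty(0,T;\R^m)$ yields $\E(x(T))=x_1$.
\end{definition}
All bounded initial states are allowed, and all integrable ones if $A$ is bounded.

\subsection{Average Gramian matrix}
For $0<T<\Tad$ define
\[
G_T:=\int_0^Tt^{1-\alpha_0}K(t)K(t)^\top dt,\qquad
\cN_T:=\{y\in\R^n:\ y^\top K=0\text{ on }(0,T)\}.
\]

\begin{proposition}\label{gram}
Average controllability in time $T\in(0,\Tad)$ is equivalent to $\cN_T=\{0\}$, and to the invertibility of $G_T$. In that case the control
\[
\hat u(t)=(T-t)^{1-\alpha_0}K(T-t)^\top G_T^{-1}\Big(x_1-\E\big(E_\alpha(T^\alpha A)x_0\big)\Big)
\]
steers the mean to $x_1$. It minimizes $\int_0^T(T-t)^{\alpha_0-1}|u(t)|^2dt$ among all controls that do so.
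\end{proposition}
\begin{proof}
Since $y^\top G_Ty=\int_0^Tt^{1-\alpha_0}|y^\top K|^2dt$, we have $\ker G_T=\cN_T$. If $0\ne y\in\cN_T$, then $y^\top\E(x(T))$ does not depend on $u$, and controllability fails. If $G_T$ is invertible, then $\hat u$ is bounded and \eqref{mean} gives $\E(x(T))=x_1$. Any other such control $u$ satisfies $\int_0^TK(T-t)(u-\hat u)\,dt=0$. Thus $u-\hat u$ is orthogonal to $\hat u$ for the weight $(T-t)^{\alpha_0-1}$, which proves minimality.
\end{proof}

\subsection{Minimal control time}
The spectrum of $A$ may cover the whole plane as $\sigma$ varies, so we truncate the resolvent before averaging:
\[
R(s):=\E\big(\one_{\{\kappa\le s-3\}}(s^\alpha-A)^{-1}B\big),\qquad s\ge3.
\]
By Lemma~\ref{resolv}, $R$ is well defined and bounded. Set
\[
\tau(y):=\liminf_{s\to+\infty}\frac{-\log|y^\top R(s)|}{s}\in[0,\infty],\qquad
T_*:=\sup_{y\ne0}\tau(y).
\]

\begin{theorem}\label{mintime}
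Assume \eqref{H} and let $0<T<\Tad$. For $y\in\R^n$,
\begin{equation}\label{equiv}
y\in\cN_T\iff y^\top R(s)=O(e^{-Ts})\text{ as }s\to+\infty\iff\tau(y)\ge T.
\end{equation}
System \eqref{sys} is controllable in average in time $T$ if and only if $T>T_*$.
\end{theorem}
\begin{proof}
On the event $\{\kappa\le s-3\}$, Lemma~\ref{growth} gives
\[
\Big\|(s^\alpha-A)^{-1}B-\int_0^Te^{-st}S(t)B\,dt\Big\|
\le C\|B\|L^d\int_T^\infty e^{-(s-\kappa-2)t}dt\le CWe^{-Ts}.
\]
On its complement, $e^{(\kappa+2-s)t}\le e^{(\kappa+3-s)T}$ for $0<t\le T$. Hence $\|\int_0^Te^{-st}S(t)B\,dt\|\le CWe^{-Ts}$ there. Taking expectations, we find
\[
\int_0^Te^{-st}K(t)\,dt=R(s)+O(e^{-Ts}).
\]
With Lemma~\ref{supp}, this proves the first equivalence in \eqref{equiv}.

The bound $y^\top R(s)=O(e^{-Ts})$ implies $\tau(y)\ge T$. Conversely, if $\tau(y)\ge T$, then $y^\top R(s)=O(e^{-T's})$ for all $T'<T$. So $y\in\bigcap_{0<T'<T}\cN_{T'}=\cN_T$.

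Finally, the sets $\{\tau\ge t\}$ are nested subspaces of $\R^n$. Thus $\tau$ takes finitely many values, and the supremum $T_*$ is attained. Therefore $\cN_T=\{0\}$ if and only if $T_*<T$.
\end{proof}

Under \eqref{S} we have $\kappa=0$ and $\Tad=\infty$, and Lemma~\ref{resolv} applies with $a=\alpha\beta$ and $\rho=0$. Consequently
\begin{equation}\label{Fy}
F_y(z):=y^\top\E\big((z^{\alpha\beta}-A)^{-1}B\big)
\end{equation}
is bounded and continuous for $\re z\ge1$, holomorphic for $\re z>1$, and $y^\top R(s)=F_y(s^{1/\beta})$.

\begin{theorem}\label{indep}
Assume \eqref{H}.
\begin{itemize}
\item[(a)] Under \eqref{B}, average controllability in one time $T\in(0,\Tad)$ implies average controllability in all such times.
\item[(b)] Under \eqref{S} with $\beta>1$, for every $T>0$, average controllability in time $T$ is equivalent to $\rank[R(s):s\ge3]=n$.
\end{itemize}
\end{theorem}
\begin{proof}
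(a) Let $0<\varepsilon<T<\Tad$ and $y\in\cN_\varepsilon$. It suffices to show that $y\in\cN_T$. Put $J=[\varepsilon/2,T]$. Let $g$ be a component of $y^\top K$, and let $g_r$ be the same component of $y^\top\E(\one_{\{\Lambda\le r\}}SB)$. By \eqref{holder} and \eqref{SB},
\[
\sup_J|g-g_r|\le C\mu(\Lambda>r)^{1/q}.
\]
Fix a closed filled ellipse $D\subset\{\re t>0\}$ whose foci are the endpoints of $J$. The function $S$ is holomorphic for $\re t>0$, and
\[
\|S(t)\|\le\sum_{k\ge0}\omega_{(k+1)\alpha}(|t|)\|A\|^k.
\]
The right-hand side is the kernel of the scalar equation with coefficient $\|A\|$, whose growth rate is $\Lambda$. Applying \eqref{up} to that equation, we see that $g_r$ is holomorphic for $\re t>0$ and that $\sup_D|g_r|\le Ce^{br}$, with $C,b>0$ independent of $r$. Now use \eqref{bern} with $r=cN/b$:
\[
\mathcal E_N(g)\le C_0e_N,\qquad e_N:=\max\big\{e^{-cN},\ \mu(\Lambda>cN/b)^{1/q}\big\}.
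\]
Here $1\ge e_N\downarrow0$, and we claim that $\sum_NN^{-2}\log(1/e_N)=\infty$. If $e_N=e^{-cN}$ for infinitely many $N$, then for each of them $\sum_{k=N}^{2N}k^{-2}\log(1/e_k)\ge c/4$. Otherwise $e_N=\mu(\Lambda>cN/b)^{1/q}$ for large $N$, and the claim follows from \eqref{B} by monotonicity. Since $g=0$ on $[\varepsilon/2,\varepsilon]$, Theorem~\ref{Beu} applied to $g/C_0$ gives $g=0$ on $J$.

(b) If $y\in\cN_T$, then \eqref{equiv} gives $F_y(x)=O(e^{-Tx^\beta})$ as $x\to+\infty$. As $\beta>1$, Theorem~\ref{half} forces $F_y\equiv0$, so $y^\top R\equiv0$. The converse is contained in \eqref{equiv}.
\end{proof}

\subsection{Average Kalman Rank Condition}
\begin{theorem}\label{main}
Assume \eqref{H} and let $0<T<\Tad$. If \eqref{K} holds, then \eqref{sys} is controllable in average in time $T$. The converse is true in each of the following cases:
\begin{itemize}
\item[(a)] $\displaystyle\sum_{k\ge1}\big(\E\,\|A\|^{k/\alpha}\big)^{-1/k}=\infty$, that is, {\rm(C$_1$)} holds;
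\item[(b)] \eqref{S} and \eqref{C} hold for some $\beta>1$.
\end{itemize}
\end{theorem}
\begin{proof}
For bounded Borel sets $X\subset[0,\infty)$ put
\[
\nu(X):=\sum_{k\ge0}\E\big(\one_{\{(k+1)\alpha\in X\}}A^kB\big).
\]
On each bounded interval, $\nu$ is a finite matrix-valued measure, and it vanishes on $[0,\alpha_0)$. Since $\cC(\gamma)=\nu([0,\gamma])$, condition \eqref{K} says that the space $V:=\{y\in\R^n:y^\top\nu=0\}$ is trivial. By Proposition~\ref{gram}, it suffices to prove that $\cN_T\subset V$ always, and that $V\subset\cN_T$ in cases (a) and (b).

\emph{Step 1: expansion of the mean kernel.} Let $N\ge2$ be an integer. We stop \eqref{taylor} at the random index $j=\lfloor N/\alpha\rfloor$. Then $k<j$ if and only if $(k+1)\alpha\le N$, and $\delta:=j\alpha-N+1$ lies in $(0,1]$. Writing $\omega_{j\alpha}=\omega_{N-1}*\omega_\delta$ and averaging, we obtain on $(0,T)$
\begin{equation}\label{exp}
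K=\int_{(0,N]}\omega_\gamma\,d\nu(\gamma)+\omega_{N-1}*f_N,\qquad
f_N:=\E\big(\omega_\delta*(A^jSB)\big).
\end{equation}
Indeed, $\|A^j\|\le L^N$ and $\|\omega_\delta\|_{L^1(0,T)}=T^\delta/\Gamma(\delta+1)\le2(1+T)$. So \eqref{holder} and \eqref{SB} justify the use of Fubini's theorem and give
\begin{equation}\label{fN}
\|f_N\|_{L^1(0,T)}\le C\,\E(L^{N-2}W)\le C\|L^{N-2}\|_q,
\end{equation}
with constants independent of $N$.

\emph{Step 2: $\cN_T\subset V$.} Let $y\in\cN_T$. Multiply \eqref{exp} on the left by $e^{-st}y^\top$, where $s\ge1$, and integrate over $(0,T)$. The left-hand side gives zero. The last term is bounded by $|y|\,s^{1-N}\|f_N\|_{L^1(0,T)}$. Moreover, for every $\gamma>0$,
\[
0\le s^{-\gamma}-\int_0^Te^{-st}\omega_\gamma(t)\,dt\le e^{-(s-1)T}\int_0^\infty e^{-t}\omega_\gamma(t)\,dt=e^{-(s-1)T}.
\]
Hence
\[
\int_{(0,N]}s^{-\gamma}\,y^\top d\nu(\gamma)=O(s^{1-N})\qquad(s\to+\infty).
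\]
With $s=e^x$, Lemma~\ref{supp} shows that $y^\top\nu$ vanishes on $[0,N-1)$. As $N$ is arbitrary, $y\in V$.

\emph{Step 3: $V\subset\cN_T$ in case (a).} Let $y\in V$ and $g=y^\top K$, extended by zero to $t\le0$. For each $k\ge0$, formula \eqref{exp} with $N=k+2$ gives $g=\omega_{k+1}*(y^\top f_{k+2})$ on $(0,T)$. Thus $g$ is of class $C^k$ on $(-\infty,T)$, and $g^{(k)}(t)=\int_0^ty^\top f_{k+2}$ for $0<t<T$. So $g$ is smooth, and \eqref{fN} yields
\[
|g^{(k)}|\le C|y|M_k,\qquad M_k:=\|(1+\Lambda)^k\|_q.
\]
By (C$_1$) and Remark~\ref{wt}, $\sum_kM_k^{-1/k}=\infty$. Theorem~\ref{DC} gives $g\equiv0$, that is, $y\in\cN_T$.

\emph{Step 4: $V\subset\cN_T$ in case (b).} Let $y\in V$, $a=\alpha\beta$ and $\ell=1+\|A\|^{1/a}=1+\Lambda^{1/\beta}$. For an integer $N\ge0$ put $j=\lfloor N/a\rfloor$, so that $ja\le N<(j+1)a$. For $\re z\ge1$,
\[
(z^a-A)^{-1}B=\sum_{k<j}z^{-(k+1)a}A^kB+z^{-ja}A^j(z^a-A)^{-1}B.
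\]
The expectation of the sum is $\int_{[0,N/\beta]}z^{-\beta\gamma}d\nu(\gamma)$, which $y^\top$ annihilates. By Lemma~\ref{resolv}, the last term has norm at most $C|z|^{-N}\ell^{N+3n}\|B\|$. By the Cauchy--Schwarz inequality, the function \eqref{Fy} therefore satisfies
\[
|F_y(z)|\le C|y|\,M_N|z|^{-N},\qquad M_N:=\|\ell^N\|_2,
\]
with $C$ independent of $N$. Taking the infimum over $N$ gives $|F_y(1+i\xi)|\le C|y|/Q(|\xi|)$, where $Q$ is associated with $(M_N)$. By \eqref{C}, Remark~\ref{wt} and Theorem~\ref{DC}, we have $\int_1^\infty r^{-2}\log Q(r)\,dr=\infty$. Theorem~\ref{half} then forces $F_y\equiv0$. Thus $y^\top R\equiv0$, and $y\in\cN_T$ by \eqref{equiv}.
\end{proof}

\begin{corollary}\label{ind}
If $\alpha$ is independent of $(A,B)$, then \eqref{K} is equivalent to \eqref{oldK}. Theorem~\ref{main} then holds with \eqref{oldK} in place of \eqref{K}.
\end{corollary}
\begin{proof}
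By independence, $\cC(\gamma)=\sum_k\mu((k+1)\alpha\le\gamma)\,\E(A^kB)$, so \eqref{K} implies \eqref{oldK}. Conversely, assume \eqref{oldK}. Given $y\ne0$, let $k$ be the first index with $y^\top\E(A^kB)\ne0$. Let $\underline\alpha$ be the essential infimum of $\alpha$, and choose $\gamma$ with $(k+1)\underline\alpha<\gamma<(k+2)\underline\alpha$. The indicators of index larger than $k$ vanish almost surely, so
\[
y^\top\cC(\gamma)=\mu\big((k+1)\alpha\le\gamma\big)\,y^\top\E(A^kB)\ne0.\qedhere
\]
\end{proof}

\subsection{Optimality of the assumptions}
In this subsection the order $\alpha\in(0,1]$ is constant. A \emph{tail bound} is a nonincreasing function $h:[0,\infty)\to(0,1]$ with $\sup_rr^kh(r)<\infty$ for every $k\ge1$.

\begin{theorem}\label{counter}
Let $\beta\in[1,2/\alpha]$ and let $h$ be a tail bound with $\int_1^\infty r^{-2}\log h(r)\,dr>-\infty$. Let $T_0\ge0$ be arbitrary if $\beta=1$, and let $T_0=0$ if $\beta>1$. Then there is a system \eqref{sys} of order $\alpha$, with $n=2$, $m=1$ and $B$ bounded, which satisfies \eqref{H}, \eqref{S} and $\Tad=\infty$, and has the following properties:
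\begin{itemize}
\item[(i)] $\mu(\Lambda^{1/\beta}>r)\le h(r)$ for $r\ge0$, and $\E\,\Lambda^{k/\beta}\le\sup_rr^kh(r)$ for $k\ge1$;
\item[(ii)] $\E(A^kB)=0$ for every $k\ge0$;
\item[(iii)] it is controllable in average in time $T$ if and only if $T>T_0$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: a function with prescribed decay.} For $\re z>0$ define the outer function
\[
\Psi(z):=\exp\Big(\frac2\pi\int_\R\frac{z\log h(|\xi|)}{z^2+\xi^2}\,d\xi\Big).
\]
Then $\log|\Psi|$ is twice the Poisson integral of the nonpositive function $\log h(|\xi|)$. The segment $[-i|z|,i|z|]$ subtends a right angle at $z$, so its complement in the imaginary axis has harmonic measure $1/2$ at $z$. On that complement, $h(|\xi|)\le h(|z|)$. Hence $|\Psi(z)|\le h(|z|)$. For real $x>0$ we have $\Psi(x)>0$, and dominated convergence gives $\log\Psi(x)=o(x)$ as $x\to+\infty$. The function
\[
\Phi(z):=e^{-T_0z}\,\Psi(z+1)\,\frac{z+1+i}{(z+1)^4}
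\]
is holomorphic for $\re z>-1$, and
\begin{equation}\label{Phi}
|\Phi(z)|\le2h(|z|)\,|z+1|^{-3},\qquad\re z\ge0.
\end{equation}

\emph{Step 2: the system.} Let $a=\alpha\beta\in(0,2]$. Choose $c>0$ so that $w(\sigma)=c|\sigma|^{a-1}|1+i\sigma|^{-3}$ is a probability density on $\mathfrak S=\R$. Let $\mu$ be the measure $h(|\sigma|)w(\sigma)\,d\sigma$, completed to a probability by an atom at $0$.

Identify $\R^2$ with $\mathbb C$, and put $A(0)=0$, $B(0)=0$. For $\sigma\ne0$, let $A(\sigma)$ be the multiplication by $(i\sigma)^a$, and let
\[
B(\sigma):=\frac{a\,(i\sigma)^{a-1}\Phi(i\sigma)}{2\pi\,h(|\sigma|)\,w(\sigma)}.
\]
By \eqref{Phi}, $B$ is bounded. The eigenvalues of the real matrix $A(\sigma)$ are $|\sigma|^ae^{\pm ia\pi/2}$. So \eqref{S} holds, $\kappa=0$ and $\Tad=\infty$. Since $\Lambda^{1/\beta}=|\sigma|$ and $\int w=1$, property (i) holds, and with it \eqref{H}.

\emph{Step 3: moments and mean resolvent.} We integrate over the boundary of $\{\re\zeta>0,\ \varepsilon<|\zeta|<r\}$ and let $\varepsilon\to0$, $r\to\infty$. In both computations below, the contribution of the small arc tends to zero because $a>0$, and that of the large arc tends to zero by \eqref{Phi}. Cauchy's theorem gives
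\[
\E(A^kB)=\frac a{2\pi}\int_\R(i\sigma)^{(k+1)a-1}\Phi(i\sigma)\,d\sigma=0,
\]
which is (ii). For $x>0$, the only pole of $a\zeta^{a-1}\Phi(\zeta)/(\zeta^a-x^a)$ in $\{\re\zeta\ge0\}\setminus\{0\}$ is $\zeta=x$, with residue $\Phi(x)$. The positively oriented boundary runs down the imaginary axis, so
\[
\E\big((x^a-A)^{-1}B\big)=\frac1{2\pi}\int_\R\frac{a(i\sigma)^{a-1}\Phi(i\sigma)}{x^a-(i\sigma)^a}\,d\sigma=\Phi(x).
\]
Take $x=s^{1/\beta}$ and separate real and imaginary parts. For $y=(y_1,y_2)^\top$ we get
\[
y^\top R(s)=e^{-T_0x}\,\Psi(x+1)\,\frac{y_1(x+1)+y_2}{(x+1)^4}.
\]
Therefore $\tau(y)=T_0$ for every $y\ne0$, and Theorem~\ref{mintime} yields (iii).
\end{proof}

\begin{corollary}\label{sharp}
Consider systems of constant order $\alpha\in(0,1]$ and of arbitrary dimensions that satisfy \eqref{H}, with horizons in $(0,\Tad)$.
\begin{itemize}
\item[(a)] Let $(M_k)$ be a weight sequence and $\beta\in[1,2/\alpha]$. Take the class of systems with $\E\,\Lambda^{k/\beta}\le M_k$ for all $k\ge1$, subject to \eqref{S} if $\beta>1$. Condition \eqref{oldK} characterizes average controllability throughout this class if and only if $\sum_kM_k^{-1/k}=\infty$.
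\item[(b)] Let $h$ be a tail bound. Take the class of systems with $\mu(\Lambda>r)\le h(r)$ for all $r\ge0$. Average controllability is independent of the horizon throughout this class if and only if $\int_1^\infty r^{-2}\log h(r)\,dr=-\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
The ``if'' parts follow from Theorems~\ref{main} and~\ref{indep}. If the series in (a) converges, then $M_k^{1/k}\to\infty$, so $Q$ is finite. The function $h=1/Q$ is then a tail bound with $r^kh(r)\le M_k$. Its logarithmic integral converges by Theorem~\ref{DC}, and Theorem~\ref{counter} provides a counterexample. If the integral in (b) converges, apply Theorem~\ref{counter} with $\beta=1$ and $T_0>0$.
\end{proof}

The two thresholds differ: \eqref{B} cannot replace (C$_1$) in Theorem~\ref{main}.

\begin{example}
Let $\lambda_1=2$ and $\lambda_{j+1}=\exp(\lambda_j^{1/\alpha})$, so that $\lambda_{j+1}\ge\lambda_j^2\ge2\lambda_j$. Partial fractions give
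\[
\prod_{l\le N}\Big(1+\frac z{\lambda_l}\Big)^{-1}=\sum_{j\le N}\frac{c_{j,N}}{z+\lambda_j},\qquad
c_{j,N}=\lambda_j\prod_{l\le N,\ l\ne j}\Big(1-\frac{\lambda_j}{\lambda_l}\Big)^{-1}.
\]
Expanding at infinity shows that $\sum_{j\le N}c_{j,N}\lambda_j^k=0$ for $0\le k\le N-2$. Since $\prod_{l\ge1}(1-2^{-l})>1/4$ and $\lambda_l\le\lambda_j^{1/2}$ for $l<j$, we have $|c_{j,N}|\le16\lambda_j^{(3-j)/2}$. By dominated convergence, the limits $c_j=\lim_Nc_{j,N}$ satisfy $\sum_jc_j\lambda_j^k=0$ for all $k\ge0$, and $\sum_jc_j/(z+\lambda_j)>0$ for $z>0$.

Take $n=m=1$, $\mu(\{j\})$ proportional to $|c_j|$, $A(j)=-\lambda_j$ and $B(j)=\operatorname{sgn}c_j$. Then \eqref{H} holds and every $\E(A^kB)$ vanishes. Yet $R(s)>0$, so the system is controllable in average in every time, by Theorem~\ref{indep}(b) with $\beta=2/\alpha$. With $r_j=\lambda_j^{1/\alpha}$, we have $\mu(\Lambda>r_j)\le1/\lambda_{j+1}=e^{-r_j}$ for large $j$. Each of the disjoint intervals $[r_j,2r_j)$ then contributes at most $-1/2$ to the integral in \eqref{B}, so \eqref{B} holds.
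\end{example}

\section{Some examples and applications}\label{S5}
\subsection{An order that depends on the coefficients}
\begin{example}\label{res}
Let $n=m=1$. Suppose first that $(\alpha,A,B)$ equals $(\frac12,0,1)$ or $(1,0,-1)$ with equal probabilities. All $\E(A^kB)$ vanish, but $\cC(\frac12)=\frac12$. So the system is controllable in average although \eqref{oldK} fails.

Suppose next that $(\alpha,A,B)$ equals $(\frac12,1,1)$, $(\frac12,-1,-1)$ or $(1,1,-2)$ with equal probabilities. Then \eqref{oldK} holds, and it still holds after conditioning on either value of $\alpha$. However, for $s\ge4$,
\[
3R(s)=\frac1{\sqrt s-1}-\frac1{\sqrt s+1}-\frac2{s-1}=0.
\]
So the system is not controllable in average in any time. Terms coming from different orders can cancel when their exponents $(k+1)\alpha$ agree, which is why \eqref{K} groups them by that exponent.
\end{example}

\subsection{Gaussian and Weibull tails}
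Fix a constant order $\alpha$ and $p>0$. Consider the systems that satisfy \eqref{H} and $\mu(\|A\|>r)\le e^{-r^p}$ for all $r\ge0$. With $a=\alpha\beta$, the tail of $\Lambda^{1/\beta}$ is at most $h(r)=e^{-r^{pa}}$. If $pa\ge1$, then $\|\Lambda^{1/\beta}\|_k\le Ck$ and \eqref{C} holds. If $pa<1$, Theorem~\ref{counter} applies to $h$. The choices $a=\alpha,1,2$ give the following exact ranges.
\begin{center}
\begin{tabular}{l|c}
Assumption on $\spec(A)$ & \eqref{oldK} is a criterion for the whole class if and only if\\\hline
none & $p\ge1/\alpha$\\
contained in $\{\re\lambda\le0\}$ & $p\ge1$\\
contained in $(-\infty,0]$ & $p\ge1/2$
\end{tabular}
\end{center}

If $A$ has Gaussian entries and the order, possibly random, is at least $1/2$, then $\Lambda\le1+\|A\|^2$ has a finite exponential moment. Hence (C$_1$) holds, and $\Tad>0$ because $\kappa\le\Lambda$. So \eqref{K} is necessary and sufficient for $0<T<\Tad$. For a constant order below $1/2$, by contrast, Theorem~\ref{counter} shows that a Gaussian bound on the tail of $\|A\|$ is compatible with every finite minimal time.

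\subsection{The fractional R\"ossler system}
The linearized R\"ossler system of \cite{BEM} has
\[
A=\begin{pmatrix}0&-1&-1\\1&\xi&0\\b&0&-c\end{pmatrix},\qquad B=\begin{pmatrix}0\\0\\1\end{pmatrix},
\]
with fixed $b,c$ and a random damping $\xi$, whose Gaussian law is truncated in \cite{BEM}. Here let $\xi$ be an untruncated Gaussian variable with variance $v>0$.

The vectors $B$, $AB=(-1,0,-c)^\top$ and $A^2B=(c,-1,c^2-b)^\top$ are deterministic and form a basis. The second half of the proof of Corollary~\ref{ind} therefore applies with $k\le2$, and \eqref{K} holds for every joint law of $\xi$ and $\alpha\in[\alpha_0,1]$. The system is thus controllable in average for all $T\in(0,\Tad)$. If $\alpha_0>1/2$, then $\Tad=\infty$, because $\kappa\le1+\|A\|^{1/\alpha_0}$.

For a constant order, $\Tad$ can be computed. By Gershgorin's theorem, for large $|\xi|$ one eigenvalue is real and within distance $1$ of $\xi$, while the other two stay bounded. So $\kappa\sim\xi^{1/\alpha}$ as $\xi\to+\infty$, and $\kappa$ is bounded when $\xi$ is bounded above. Consequently
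\[
\Tad=\infty\ \text{ if }\alpha>\tfrac12,\qquad
\Tad=\frac1{2v}\ \text{ if }\alpha=\tfrac12,\qquad
\Tad=0\ \text{ if }\alpha<\tfrac12.
\]
In particular, no truncation is needed at the order $\alpha=0.97$ considered in \cite{BEM}.

\section{Conclusion}\label{S6}
Under \eqref{H} and for $T<\Tad$, average controllability is decided by the exponential decay of the mean resolvent. The rank condition \eqref{K} is always sufficient, and it is necessary under the Carleman hypotheses of Theorem~\ref{main}. These hypotheses are optimal for classes of systems, in the sense of Corollary~\ref{sharp}. An individual system may obey the rank criterion without satisfying them. We have not treated the endpoint $T=\Tad$, orders that accumulate at zero, or matrices with only finitely many moments.

\end{document}
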